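\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bM}{\mathbf M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bW}{\mathbf W}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\by}{\mathbf y}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bLam}{\boldsymbol\Lambda}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bal}{\boldsymbol\alpha}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}

\title{\LARGE\bf Short Proofs of Graph Recovery and ADMM Stationarity\\ for Network Inference under Imperfect Detection}
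\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wei, Guerrero and Uribe estimate sparse graphs from under-counted bipartite data, and support their method with a finite-sample recovery theorem and a stationarity theorem for an ADMM scheme. We give shorter, self-contained proofs of both. The recovery theorem follows from one application of Markov's inequality to an averaged likelihood ratio. The proof uses no net, no union bound and no tail bound on the counts, and it improves both the error and the failure probability. The stationarity theorem follows from convergence of the dual variables and one descent inequality, without the half-thresholding formula. For linear detection we use only the original assumptions. For nonlinear detection we take the warm-started detection step to be a descent step, and we show by example that the statement fails if this step is only required to be stationary.
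\end{abstract}

\section{Introduction}
Counts of interactions between two groups, such as species and survey sites, miss some of the events that took place. A method for inferring the network must therefore separate interaction intensity from the chance of detection. Its analysis has two parts: whether the estimator finds the right graphs, and whether the algorithm finds a stationary point.

Zhang, Wei, Guerrero and Uribe~\cite{zwgu} treat both parts for a nonnegative factor model with $\ell_{1/2}$ penalties on three induced graphs. Their Theorem~1 bounds the error of every global minimizer and deduces recovery of the edge sets. It is proved by discretizing the parameter set. Their Theorem~2 states that the cluster points of an ADMM scheme are KKT points. It is proved through five lemmas centered on the augmented Lagrangian. We know of no other proof of either theorem.

We reprove both without using any result of~\cite{zwgu}. The two proofs are independent of each other.
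\begin{itemize}[leftmargin=*]
\item We prove the recovery theorem in full, with at most $2/7$ of the original error and half the failure probability (Theorem~\ref{thm:rec}). The only probabilistic input is that one nonnegative random variable has mean one.
\item We prove the stationarity theorem (Theorem~\ref{thm:kkt}) by linearizing the quadratic penalty, which removes the nonsmooth block from the descent argument. The proof also shows that the three graphs converge.
\item We account for the movement of the detection parameter, which the descent lemma of~\cite{zwgu} holds fixed. This needs no further hypothesis for linear detection. Remark~\ref{rem:descent} explains what it needs for nonlinear detection.
\end{itemize}

Section~\ref{sec:related} credits the ideas we use. Sections~\ref{sec:model} and~\ref{sec:rec} give the model and the recovery theorem, and Sections~\ref{sec:alg} and~\ref{sec:conv} give the algorithm and the stationarity theorem. The proofs are in Appendices~\ref{app:rec} and~\ref{app:conv}.

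\section{Related Work}\label{sec:related}
\paragraph{Likelihood Bounds}
The observation model comes from~\cite{royle,fu}. The error bound in~\cite{zwgu} follows the penalized-likelihood arguments of~\cite{libarron,soni}, which control the square root of a likelihood ratio on a discrete class. We keep the square root. Normalizing it to have mean one and integrating against a prior is the method of T.~Zhang~\cite{tzhang}. Approximating a likelihood from above is the idea behind bracketing~\cite{wongshen}. Our passage from the error bound to the edge sets is that of~\cite{zwgu}, in condensed form.

\paragraph{Shrinking a Convex Set}
Blum and Kalai~\cite{blumkalai} compare an average over a convex set with the value at its best point by shrinking the set toward that point. The closest statistical use we know is by Lee, Yun and Jun~\cite{lyj}, who shrink toward a maximum likelihood estimator to obtain confidence sequences. Their bound involves a data-dependent Lipschitz constant, which needs a separate tail estimate for Poisson data. We avoid that constant by shifting the means upward. Shrunken copies also yield the local Hellinger entropy bound for mixtures in~\cite{compton}.

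\paragraph{Nonconvex ADMM}
The usual analysis tracks the augmented Lagrangian through each block~\cite{hong,wang}. From~\cite{zwgu} we take the observation that a bound on the proximal displacement stops the penalty from growing. That bound is part of half-thresholding theory~\cite{xu}; we derive it by one comparison. Writing imputation as the minimization of a divergence follows Neal and Hinton~\cite{nealhinton}. Controlling a perturbed descent through the smallness of its set of critical values is also a known technique~\cite{bhs,bolte}. Here the relevant set is finite because the limiting dual variable leaves at most two choices for each graph entry.

\section{Model and Problem Statement}\label{sec:model}
\paragraph{Counts}
Let $\bU\in\mathbb R_+^{I\times F}$ and $\bV\in\mathbb R_+^{J\times F}$, and let $\bLam=\bU\bV^\top$ be the intensity matrix. Cell $(i,j)$ has known features $\bZ_{ij}\in\mathbb R^R$ and detection probability $g_{ij}(\bth)=g(\bZ_{ij};\bth)\in[0,1]$, where $\bth\in\Theta$. For a total effort $E>0$ and a fixed nonempty set $\Omega$ of cells, we observe independent counts
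\[
Y_{ij}\sim\mathrm{Poisson}(E\mu_{ij}),\quad \mu_{ij}=g_{ij}(\bth)\Lambda_{ij},\quad (i,j)\in\Omega.
\]
Detection is \emph{linear} if $\bth=\bal$, $g_{ij}=\bZ_{ij}^\top\bal$, and $\Theta$ is given by a box constraint on $\bZ\bal$, where $\bZ$ has rows $\bZ_{ij}^\top$. With $0\log0=0$, the log-likelihood of a mean array $\bnu$ is, up to a constant,
\[
L(\bnu)=\sum_{(i,j)\in\Omega}\big(Y_{ij}\log\nu_{ij}-E\nu_{ij}\big).
\]
Operations on mean arrays are entrywise, and we write $\|\bnu\|_\Omega^2=|\Omega|^{-1}\sum_\Omega\nu_{ij}^2$.

\paragraph{Graphs}
The three graphs form the triple
\[
\bM=(\bM_{UU},\bM_{UV},\bM_{VV})=(\bU\bU^\top,\bU\bV^\top,\bV\bV^\top),
\]
whose components we index by $X$. The edge set $\mathcal E(\cdot)$ of a matrix is its support. The penalty is $\mathcal R=\sum_X\lambda_X\|\bM_X\|_{1/2}$, with $\lambda_X>0$ and $\|\bA\|_{1/2}=\sum_{ij}|a_{ij}|^{1/2}$. The estimation problem is to minimize $-L+\mathcal R$.

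\section{Recoverability of the Graphs}\label{sec:rec}
In this section detection is linear and $\bze=(\bU,\bV,\bal)\in\mathbb R^d$, with $d=F(I+J)+R$. Given $B\ge0$ and $p_{\min}\in(0,1]$, let
\[
\mathcal C=\{\bze:\ 0\le\bU,\bV\le B,\ \ p_{\min}\le\bZ\bal\le1\}.
\]
Put $n=E|\Omega|$, $\delta_E=1/n$, $\bar\mu=FB^2$ and $N=n\bar\mu$. The true parameter $\bze_0$ has intensity $\bLam_0$, mean $\bmu_0$ and links $\mathcal E_0=\mathcal E(\bmu_0)$. The estimator is any
\begin{equation}\label{eq:mle}
\widehat\bze\in\arg\min_{\bze\in\mathcal C}\ -L\big(\bmu(\bze)+\delta_E\big)+\mathcal R(\bze),
\end{equation}
and $\widehat\bmu=\bmu(\widehat\bze)$.

\begin{definition}[\cite{zwgu}]
Let $\mathcal O_0$ be the set of $\bze\in\mathcal C$ with $\bmu(\bze)=\bmu_0$ on $\Omega$. The edge sets are \emph{identified} if all members of $\mathcal O_0$ have the same three edge sets as $\bze_0$. In that case, $w_{\min}$ is the infimum over $\mathcal O_0$ of the smallest edge weight in the three graphs. Let $\mathcal F$ be the set of $\bze\in\mathcal C$ with $\|\bM(\bze)-\bM(\bze')\|_{\max}\ge w_{\min}/3$ for all $\bze'\in\mathcal O_0$, and set
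\[
\kappa=\inf_{\bze\in\mathcal F}\big\|\sqrt{\bmu(\bze)}-\sqrt{\bmu_0}\big\|_\Omega^2 .
\]
An empty infimum is $+\infty$.
\end{definition}

\begin{theorem}\label{thm:rec}
Suppose that $\bze_0\in\mathcal C$ and that $\bZ$ has full column rank. Let $t>0$ and
\begin{equation}\label{eq:eps}
\varepsilon\ge\frac{2d\log(1+6N^{3/2})+2t+\mathcal R(\bze_0)+2}{n}.
\end{equation}
Outside an event of probability at most $e^{-t}$, every solution of~\eqref{eq:mle} satisfies
\begin{equation}\label{eq:fit}
\big\|\sqrt{\widehat\bmu+\delta_E}-\sqrt{\bmu_0}\big\|_\Omega^2\le\varepsilon
\end{equation}
and has the following two properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose that $\Lambda_{0,ij}\ge\beta>0$ on $\mathcal E_0\cap\Omega$. Put $c_0=(1-1/\sqrt2)^2$ and $\widehat{\mathcal E}=\{(i,j)\in\Omega:\widehat\mu_{ij}+\delta_E\ge p_{\min}\beta/2\}$. Then
\[
\frac{|\widehat{\mathcal E}\,\triangle\,(\mathcal E_0\cap\Omega)|}{|\Omega|}\le\frac{\varepsilon}{c_0p_{\min}\beta}.
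\]
When $|\Omega|\varepsilon<c_0p_{\min}\beta$, the two sets coincide, and each observed link has a larger fitted mean than each observed non-link.
\item Suppose that the edge sets are identified. Then $w_{\min}$ and $\kappa$ are positive. When $3\varepsilon<\kappa$, the entries of $\bM(\widehat\bze)$ above $w_{\min}/2$ are exactly the true edges of the three graphs.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rec}. Theorem~1 of~\cite{zwgu} is the same statement with failure probability $2e^{-t}$ and with $\varepsilon$ equal to
\[
\varepsilon_E=\frac{8d\log\big(1+12N(2N+t+1)\big)+8t+4\mathcal R(\bze_0)+7}{n}.
\]
Since $6N^{3/2}\le3N(N+1)$, the right side of~\eqref{eq:eps} is at most $\frac27\varepsilon_E$. Theorem~\ref{thm:rec} therefore contains the original.

\begin{remark}
The original proof builds three nets, counts them by packing, and takes a union bound. It then moves between the estimator and a net point twice, once in likelihood and once in error. The first move needs a second event that controls the total count. None of these steps appears below. The error is built into the statistic we average, and each count multiplies an increasing function of the mean, so its size never matters.
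\end{remark}

\section{Optimization Algorithm}\label{sec:alg}
We restate Algorithm~1 of~\cite{zwgu}, adding constants to its subproblem objectives so that they come from one function. Detection may now be nonlinear, with a regularizer $r(\bth)$; in the linear case $r\equiv0$. The observed-data objective is
\[
f(\bLam,\bth)=-L\big((g_{ij}(\bth)\Lambda_{ij})_{ij}\big)+r(\bth).
\]
Missing cells receive imputed counts $\by$. As in the implementation in~\cite{zwgu}, their intensity is floored at $\delta>0$ wherever the likelihood is evaluated. So put
\begin{align*}
m_{ij}(\bLam,\bth)&=Eg_{ij}(\bth)\max(\Lambda_{ij},\delta),\qquad (i,j)\notin\Omega,\\
K(\by,\bfm)&=\sum_{(i,j)\notin\Omega}\Big(m_{ij}-y_{ij}-y_{ij}\log\frac{m_{ij}}{y_{ij}}\Big),\\
Q(\bLam,\bth;\by)&=f(\bLam,\bth)+K\big(\by,\bfm(\bLam,\bth)\big).
\end{align*}
Up to a function of $\by$, $Q$ is the objective for the completed data. The divergence $K$ is nonnegative and vanishes only at $\bfm=\by$, and $\partial K/\partial m_{ij}=1-y_{ij}/m_{ij}$.

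\subsection{The Updates}
The algorithm keeps a copy $\bA$ of $\bM$, a scaled dual variable $\bW$ and penalties $\rho_X>0$. For triples, let $\langle\bA,\bW\rangle_\rho=\sum_X\rho_X\langle\bA_X,\bW_X\rangle$, with norm $\|\cdot\|_\rho$. Unmarked norms are Euclidean. The residual is $\bD^k=\bM^k-\bA^k$. Iteration $k$ has five steps.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Detection.} Choose $\bth^{k+1}\in\Theta$ by approximately minimizing $\varphi_k=Q(\bLam^k,\cdot\,;\by^k)$. For linear detection any solver may be used. For nonlinear detection the solver descends from $\bth^k$, so that
\begin{equation}\label{eq:mono}
\varphi_k(\bth^{k+1})\le\varphi_k(\bth^k).
\end{equation}
\item \textbf{Imputation.} Set $\by^{k+1}=\bfm(\bLam^k,\bth^{k+1})$.
\item \textbf{Factors.} Starting from $(\bU^k,\bV^k)$, take at most $S_{\max}$ projected gradient steps in $\bU$, and then at most $S_{\max}$ in $\bV$, on
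\begin{multline*}
\Phi_k(\bU,\bV)=Q(\bU\bV^\top,\bth^{k+1};\by^{k+1})\\
+\tfrac12\|\bM(\bU,\bV)-\bA^k+\bW^k\|_{\rho^k}^2 .
\end{multline*}
A step $\bU^+=\max(\bU-\tau\nabla_\bU\Phi_k,0)$ has $0<\tau\le\tau_{\max}$ and passes the Armijo test: it lowers $\Phi_k$ by at least $\sigma\langle\nabla_\bU\Phi_k,\bU-\bU^+\rangle$, with $\sigma>0$ fixed. The same holds for $\bV$. At the floor, either one-sided derivative may be used.
\item \textbf{Graphs.} Let $\bA_X^{k+1}$ be a global minimizer of
\[
\lambda_X\|\bA_X\|_{1/2}+\tfrac12\rho_X^k\|\bM_X^{k+1}-\bA_X+\bW_X^k\|^2 .
\]
\item \textbf{Duals.} Set $\rho_X^{k+1}=\rho_X^k$ if $\|\bD_X^{k+1}\|\le\epsilon_X^k$, and $\rho_X^{k+1}=\gamma\rho_X^k$ otherwise, where $\gamma>1$. Then set
\[
\bW_X^{k+1}=(\rho_X^k/\rho_X^{k+1})(\bW_X^k+\bD_X^{k+1}).
\]
\end{enumerate}
The analysis in~\cite{zwgu} takes $\tau$ at most the reciprocal of a Lipschitz constant. Such steps pass the test in (c) with $\sigma=1/2$.

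\begin{remark}\label{rem:descent}
In~\cite{zwgu}, the nonlinear detection step is described as an approximate minimization started at $\bth^k$. Inequality~\eqref{eq:mono} is our reading of that description; it is not among the numbered assumptions there. The telescoping sum in~\cite[Lemma~4]{zwgu} omits the change caused by updating $\bth$, so it tacitly needs a property of this kind. Appendix~\ref{app:example} shows that the nonlinear statement is false if~\eqref{eq:mono} is simply dropped. We do not assume~\eqref{eq:mono} for linear detection.
\end{remark}

\subsection{KKT Conditions}
Let $\mathcal N$ and $\partial$ denote the limiting normal cone and subdifferential, with $\mathcal N_+$ the normal cone of the nonnegative orthant. The KKT system is
\begin{subequations}\label{eq:kkt}
\begin{align}
&\mathbf0\in\nabla_{\bU,\bV}\big[f(\bU\bV^\top,\bth)+\langle\bW,\bM\rangle_\rho\big]+\mathcal N_+(\bU,\bV),\label{eq:kktUV}\\
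&\mathbf0\in\nabla_{\bth}f(\bU\bV^\top,\bth)+\mathcal N_\Theta(\bth),\label{eq:kktT}\\
&\bA=\bM,\qquad \rho_X\bW_X\in\lambda_X\partial\|\bA_X\|_{1/2}.\label{eq:kktA}
\end{align}
\end{subequations}
The system in~\cite{zwgu} is written with the quadratic penalty and with counts imputed at the point itself. It is equivalent to~\eqref{eq:kkt}, since $\bA=\bM$ and the derivatives of $K$ vanish at $\bfm=\by$. For linear detection, $\mathcal N_\Theta(\bal)$ is $\bZ^\top$ times the normal cone of the box at $\bZ\bal$. This turns~\eqref{eq:kktT} into the form stated there for $\mathrm{vec}(\tilde{\mathbf P})=\bZ\bal$.

The subdifferential of $|a|^{1/2}$ is $\mathbb R$ at $0$ and is the derivative elsewhere. Hence the inclusion in~\eqref{eq:kktA} says that corresponding entries $a$ of $\bA_X$ and $w$ of $\bW_X$ satisfy
\begin{equation}\label{eq:entry}
2\rho_X\,wa=\lambda_X|a|^{1/2}.
\end{equation}

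\section{Convergence Analysis}\label{sec:conv}
\paragraph*{Overview}
Lemma~\ref{lem:dual} settles everything that involves the nonsmooth term. What remains is a descent argument for the likelihood plus a linear term whose coefficient converges. Both proofs are in Appendix~\ref{app:conv}.

Assumptions~\ref{as:bdd}--\ref{as:det} are the parts we need of the assumptions with the same numbers in~\cite{zwgu}. Assumption~\ref{as:tol} is the threshold condition of that paper.

\begin{assumption}\label{as:bdd}
The sequence $(\bU^k,\bV^k,\bA^k)$ is bounded.
\end{assumption}

\begin{assumption}\label{as:res}
The distances from $\mathbf0$ to the sets
\begin{gather*}
\nabla_\bU\Phi_k(\bU^{k+1},\bV^k)+\mathcal N_+(\bU^{k+1}),\\
\nabla_\bV\Phi_k(\bU^{k+1},\bV^{k+1})+\mathcal N_+(\bV^{k+1})
\end{gather*}
tend to zero.
\end{assumption}

\begin{assumption}\label{as:pos}
For all $k$, $\Lambda_{ij}^k\ge\delta$ at each observed cell with $Y_{ij}>0$.
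\end{assumption}

\begin{assumption}\label{as:det}
The set $\Theta$ is closed, the functions $g_{ij}$ and $r$ are $C^1$ on $\Theta$, and $\{\bth^k\}$ is bounded. At each cell that ever has a positive count, observed or imputed, $g_{ij}>0$ on the closure of $\{\bth^k\}$. Finally,
\[
\mathrm{dist}\big(\mathbf0,\nabla\varphi_k(\bth^{k+1})+\mathcal N_\Theta(\bth^{k+1})\big)\le\xi_k\to0.
\]
\end{assumption}

A missing cell whose imputed count is always zero acts in~\cite{zwgu} as an observed zero, and we place it in $\Omega$. The entries of $\by^k$, $k\ge1$, then stay in a compact subset of $(0,\infty)$.

\begin{assumption}\label{as:tol}
For each $X$, $\sum_k\epsilon_X^k<\infty$. If $\rho_X^k\to\infty$, then $\epsilon_X^k\ge2C_X(\rho_X^k)^{-2/3}$ for all large $k$. Here $C_X=\frac32\sqrt{n_X}\lambda_X^{2/3}$, and $n_X$ is the number of entries of $\bA_X$.
\end{assumption}

Write $\mathcal S^k=(\bU^k,\bV^k,\bA^k,\bW^k,\bth^k)$.

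\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{as:bdd}--\ref{as:tol}, $\rho^k$ is eventually a constant $\bar\rho$, $\sum_k\|\bD^k\|<\infty$, and $\bW^k$ converges to some $\bW^\star$. The sequence $\{\mathcal S^k\}$ is bounded. Its cluster points satisfy~\eqref{eq:kktA} with $\rho=\bar\rho$, and only finitely many triples $\bM^\star$ occur among them.
\end{lemma}

\begin{theorem}\label{thm:kkt}
Under Assumptions~\ref{as:bdd}--\ref{as:tol}, the sequence $\{\mathcal S^k\}$ generated by steps (a)--(e) is bounded, and so has a cluster point. Every cluster point satisfies~\eqref{eq:kkt} with $\rho=\bar\rho$. Moreover, $\bM^k$ and $\bA^k$ converge to a common limit.
\end{theorem}

\paragraph*{Relation to the original analysis}
The first two sentences of Theorem~\ref{thm:kkt} are Theorem~2 of~\cite{zwgu}, read as in Remark~\ref{rem:descent}. The original proof solves the scalar proximal problem by cases and follows the augmented Lagrangian through the factor, graph, dual and penalty updates. We never solve the proximal problem, and our descent inequality starts only after the penalties have stopped changing. The final case of our proof, which handles linear detection without~\eqref{eq:mono}, has no counterpart in~\cite{zwgu}.

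\section{Conclusion}
The recovery theorem of~\cite{zwgu} follows from the convexity of the parameter set and one mean-one statistic. The stationarity theorem follows from the summability of the residuals and one descent inequality. We have not removed the limitations of the original statements: recovery concerns global minimizers and non-explicit margins, and Assumptions~\ref{as:bdd}--\ref{as:tol} are conditions on the generated sequence.

\appendices
\section{Proof of Recoverability (Section~\ref{sec:rec})}\label{app:rec}
\subsection{The Error Bound}
\begin{proof}[Proof of~\eqref{eq:fit}]
Almost surely $Y_{ij}=0$ wherever $\mu_{0,ij}=0$, and we work on this event. For $\bnu>0$, define
\begin{align}
\ell(\bnu)&=L(\sqrt{\bnu\bmu_0})-L(\bmu_0)\notag\\
&=\sum_{\Omega\cap\mathcal E_0}\Big[\frac{Y_{ij}}2\log\frac{\nu_{ij}}{\mu_{0,ij}}-E\big(\sqrt{\nu_{ij}\mu_{0,ij}}-\mu_{0,ij}\big)\Big].\label{eq:ell}
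\end{align}
Then $e^{\ell(\bnu)}$ is the likelihood ratio of two Poisson laws with the same support, so $\mathbb E\,e^{\ell(\bnu)}=1$. Expanding the square gives
\[
2\ell(\bnu)=L(\bnu)-L(\bmu_0)+n\|\sqrt{\bnu}-\sqrt{\bmu_0}\|_\Omega^2 .
\]
Let $\widehat\bnu=\widehat\bmu+\delta_E$. By optimality, $\mathcal R\ge0$ and $n\delta_E=1$,
\[
L(\widehat\bnu)\ge L(\bmu_0+\delta_E)-\mathcal R(\bze_0)\ge L(\bmu_0)-1-\mathcal R(\bze_0).
\]
Therefore
\begin{equation}\label{eq:basic}
n\|\sqrt{\widehat\bnu}-\sqrt{\bmu_0}\|_\Omega^2\le2\ell(\widehat\bnu)+\mathcal R(\bze_0)+1 .
\end{equation}

The set $\mathcal C$ is convex, and it is compact because $\bZ$ has full column rank. Let $\pi$ be the uniform probability measure on $\mathcal C$, taken in its affine hull. Put $s=1/(1+6N^{3/2})$, $h=3s\bar\mu$ and
\[
T=\int_{\mathcal C}e^{\ell(\bmu(\bze)+\delta_E+h)}\,d\pi(\bze).
\]
Since $\mathbb E\,T=1$, Markov's inequality gives $T\le e^t$ with probability at least $1-e^{-t}$. The rest of the proof is deterministic and applies to every minimizer.

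The set $(1-s)\widehat\bze+s\,\mathcal C$ lies in $\mathcal C$ and has measure $s^{\dim\mathcal C}\ge s^d$. On it, the factor entries are within $sB$ of those of $\widehat\bze$, and the detection probabilities are within $s$. Each mean is a sum of $F$ products of two factor entries and a probability, so it is within $3sFB^2=h$ of the fitted mean. Hence $\bnu=\bmu(\bze)+\delta_E+h$ satisfies
\[
\delta_E\le\widehat\bnu\le\bnu\le\widehat\bnu+2h .
\]
In passing from $\widehat\bnu$ to $\bnu$, the logarithmic terms of~\eqref{eq:ell} do not decrease, and each $\sqrt{\nu_{ij}\mu_{0,ij}}$ grows by at most $h\sqrt{\bar\mu/\delta_E}=h\sqrt N$. So $\ell$ falls by at most $nh\sqrt N=3sN^{3/2}\le\frac12$, and
\[
e^t\ge T\ge s^d\,e^{\ell(\widehat\bnu)-1/2}.
\]
Thus $2\ell(\widehat\bnu)\le2d\log(1/s)+2t+1$. Inserting this in~\eqref{eq:basic} proves~\eqref{eq:fit}.
\end{proof}

\subsection{The Edge Sets}
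\begin{proof}[Proof of (a) and (b)]
(a) Let $b=\sqrt{p_{\min}\beta}$. On $\Omega$, $\sqrt{\mu_{0,ij}}$ is either $0$ or at least $b$, so its distance from $b/\sqrt2$ is at least $\sqrt{c_0}\,b$. At a misclassified cell, $b/\sqrt2$ lies between $\sqrt{\mu_{0,ij}}$ and $\sqrt{\widehat\nu_{ij}}$. Each such cell therefore has squared error at least $c_0b^2$, and~\eqref{eq:fit} allows at most $|\Omega|\varepsilon/(c_0b^2)$ of them. If this number is below one, there are none, and the threshold separates links from non-links.

(b) Each true edge weight is continuous and positive on the compact set $\mathcal O_0$, so $w_{\min}>0$. The set $\mathcal F$ is compact and disjoint from $\mathcal O_0$, so $\kappa>0$. Since $0\le\sqrt{\widehat\bnu}-\sqrt{\widehat\bmu}\le\sqrt{\delta_E}$ and $2\delta_E\le\varepsilon$,
\[
\|\sqrt{\widehat\bmu}-\sqrt{\bmu_0}\|_\Omega^2\le2\varepsilon+2\delta_E\le3\varepsilon<\kappa .
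\]
Hence $\widehat\bze\notin\mathcal F$, and $\bM(\widehat\bze)$ is entrywise within $w_{\min}/3$ of the graphs of some member of $\mathcal O_0$. Its entries exceed $2w_{\min}/3$ on true edges and are below $w_{\min}/3$ elsewhere.
\end{proof}

\section{Proofs of Section~\ref{sec:conv}}\label{app:conv}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Fix $X$ and drop it from the notation. Let $a$ and $w$ be corresponding entries of $\bA^{k+1}$ and $\bW^k+\bD^{k+1}$. In step (d), $a$ does at least as well as $a+\frac23w$. Since $|\cdot|^{1/2}$ is subadditive,
\[
\rho^k\big|\tfrac23w\big|^2=\tfrac12\rho^k\big(w^2-\tfrac19w^2\big)\le\lambda\big|\tfrac23w\big|^{1/2}.
\]
So $|w|\le\frac32(\lambda/\rho^k)^{2/3}$, and $\|\bW^k+\bD^{k+1}\|\le C(\rho^k)^{-2/3}$. As $\rho^k\le\rho^{k+1}$, step (e) gives $\|\bW^{k+1}\|\le C(\rho^{k+1})^{-2/3}$. By the triangle inequality,
\[
\|\bD^{k+1}\|\le2C(\rho^k)^{-2/3}\qquad(k\ge1).
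\]
If $\rho^k$ increased infinitely often, it would tend to infinity. By Assumption~\ref{as:tol}, the test in step (e) would then pass for all large $k$, a contradiction. Hence, for all large $k$,
\[
\rho^k=\bar\rho,\quad\|\bD^{k+1}\|\le\epsilon^k,\quad\bW^{k+1}=\bW^k+\bD^{k+1}.
\]
It follows that $\sum_k\|\bD^k\|<\infty$, that $\bW^k$ converges, and that $\{\mathcal S^k\}$ is bounded.

For these $k$, $w$ is an entry of $\bW^{k+1}$. Equation~\eqref{eq:entry} is trivial if $a=0$, and is the first-order condition of step (d) otherwise. It passes to cluster points by continuity, and $\bD^k\to\mathbf0$ gives $\bA^\star=\bM^\star$. This proves~\eqref{eq:kktA}. By~\eqref{eq:entry}, a nonzero entry of $\bM^\star$ must equal $(\lambda/(2\bar\rho w^\star))^2$, where $w^\star$ is the corresponding entry of the fixed limit $\bW^\star$. So there are finitely many possible $\bM^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kkt}]
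Take $k\ge1$ so large that $\rho^k=\bar\rho$. Inner products and norms of triples are weighted by $\bar\rho$. Put $\bG^k=\bW^k+\bD^k$, $c=\sigma/(\tau_{\max}S_{\max})$ and
\begin{align*}
\Psi_k&=\varphi_k(\bth^{k+1})+\langle\bG^k,\bM^k\rangle,\\
\Delta_k&=c\,\|(\bU^{k+1},\bV^{k+1})-(\bU^k,\bV^k)\|^2+K(\by^k,\by^{k+1}).
\end{align*}
The sequence $\Psi_k$ is bounded, because the iterates are bounded and Assumptions~\ref{as:pos} and~\ref{as:det} keep the arguments of the logarithms away from zero.

\emph{Step 1: descent.}
A projected step satisfies $\langle\nabla_\bU\Phi_k,\bU-\bU^+\rangle\ge\|\bU-\bU^+\|^2/\tau$, and likewise for $\bV$. By the Armijo test and the Cauchy--Schwarz inequality, step (c) lowers $\Phi_k$ by at least the first term of $\Delta_k$. The quadratic term of $\Phi_k$ is $\frac12\|\bG^k+\bM-\bM^k\|^2$, so
\begin{align*}
\Phi_k(\bU^k,\bV^k)&=\varphi_k(\bth^{k+1})+\tfrac12\|\bG^k\|^2\\
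&\qquad-K(\by^k,\by^{k+1}),\\
\Phi_k(\bU^{k+1},\bV^{k+1})&\ge\varphi_{k+1}(\bth^{k+1})+\tfrac12\|\bG^k\|^2\\
&\qquad+\langle\bG^k,\bM^{k+1}-\bM^k\rangle .
\end{align*}
Subtracting gives
\begin{equation}\label{eq:descent}
\Psi_{k+1}\le\Psi_k-\Delta_k+e_k,
\end{equation}
where
\begin{multline*}
e_k=\big|\langle\bG^{k+1}-\bG^k,\bM^{k+1}\rangle\big|\\
+\big[\varphi_{k+1}(\bth^{k+2})-\varphi_{k+1}(\bth^{k+1})\big]_+ .
\end{multline*}
The first term of $e_k$ is summable, since $\bG^{k+1}-\bG^k=2\bD^{k+1}-\bD^k$. The second is zero under~\eqref{eq:mono}. For linear detection, $\varphi_{k+1}$ and $\Theta$ are convex, so Assumption~\ref{as:det} bounds the second term by $\xi_{k+1}\|\bth^{k+2}-\bth^{k+1}\|$. In both cases $e_k\to0$.

\emph{Step 2: limits.}
Suppose that $\Delta_k\to0$ and $\mathcal S^{k+1}\to\mathcal S^\star$ along a subsequence. Along it, $(\bU^k,\bV^k)\to(\bU^\star,\bV^\star)$, $\bA^k=\bM^k-\bD^k\to\bM^\star$, and $\by^k/\by^{k+1}\to1$ entrywise. Thus, in the gradients of Assumptions~\ref{as:res} and~\ref{as:det}, every factor $1-y_{ij}/m_{ij}$ tends to zero, so the contribution of $K$ vanishes. In the same gradients, $\bM-\bA^k+\bW^k\to\bW^\star$. The limiting normal cone of a closed set has closed graph~\cite[Prop.~6.6]{rw}, so $\mathcal S^\star$ satisfies~\eqref{eq:kktUV} and~\eqref{eq:kktT}. Lemma~\ref{lem:dual} supplies~\eqref{eq:kktA}. Along the same subsequence,
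\begin{equation}\label{eq:value}
\Psi_k\to f(\bLam^\star,\bth^\star)+\langle\bW^\star,\bM^\star\rangle .
\end{equation}

\emph{Step 3: $\Psi_k$ converges.}
Under~\eqref{eq:mono}, $\sum_ke_k<\infty$, and $\Psi_k+\sum_{j\ge k}e_j$ is bounded and nonincreasing. So $\Psi_k$ converges.

For linear detection, suppose that $\liminf\Psi_k<z<\limsup\Psi_k$. Then $\Psi_k\le z<\Psi_{k+1}$ for infinitely many $k$. For these $k$, \eqref{eq:descent} gives $\Delta_k+(z-\Psi_k)<e_k$, so $\Delta_k\to0$ and $\Psi_k\to z$. Apply Step~2 to a further subsequence on which $\mathcal S^{k+1}$ converges. By~\eqref{eq:value}, \eqref{eq:kktT} and convexity in $\bth$,
\[
z=\min_{\bth\in\Theta}f(\bM_{UV}^\star,\bth)+\langle\bW^\star,\bM^\star\rangle .
\]
By Lemma~\ref{lem:dual}, the right side takes finitely many values, whereas $z$ was an arbitrary point of an open interval. So $\Psi_k$ converges in this case too.

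Now~\eqref{eq:descent} gives $\Delta_k\to0$ along the whole sequence, and Step~2 applies to every cluster point. Finally, $\bM^k$ is bounded, has vanishing increments and has finitely many cluster points. It therefore converges, and $\bA^k=\bM^k-\bD^k$ has the same limit.
\end{proof}

\section{Nonlinear Detection without Descent}\label{app:example}
This example supports Remark~\ref{rem:descent} and is not used in the proofs. Let $I=J=2$, $F=E=1$, $\delta<1$, $r\equiv0$, $\lambda_X=\frac16$ and $\rho_X=1$. Only the diagonal is observed, with $Y_{11}=Y_{22}=1$. On $\Theta=[\frac14,1]$, set $g_{12}=g_{21}=\theta$ and $g_{11}=g_{22}=q(\theta)$, where $q:\Theta\to(0,1)$ is any smooth function with
\[
q(\tfrac13)=q(\tfrac23)=\tfrac12,\qquad q'(\tfrac13)=-1,\qquad q'(\tfrac23)=\tfrac12 .
\]
Let all entries of $\bU^k$, $\bV^k$ and $\bA^k$ be $1$, let all entries of $\bW^k$ be $\frac1{12}$, and let $\theta^k$ alternate between $\frac13$ and $\frac23$. Both imputed counts in $\by^k$ equal $\theta^k$.

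Each partial derivative of $\Phi_k$ is $-\frac12+\frac6{12}=0$, so step (c) does not move. In step (d), a negative entry is worse than its absolute value. At $a=v^2$ with $v\ge0$, the scalar objective exceeds its value at $a=1$ by
\[
(v-1)^2\big[\tfrac12(v+1)^2-\tfrac1{12}\big]\ge0 .
\]
So steps (d) and (e) do not move either.

The derivative $\partial_\theta f$ equals $2$ at $\frac13$ and $-1$ at $\frac23$. Hence
\[
\varphi_k'(\theta^{k+1})=\partial_\theta f(\bLam^k,\theta^{k+1})+2(1-\theta^k/\theta^{k+1})=0
\]
for every $k$. All the numbered assumptions, here and in~\cite{zwgu}, hold with zero residuals and any summable tolerances. Yet both cluster values of $\theta^k$ are interior points with $\partial_\theta f\ne0$, so~\eqref{eq:kktT} fails.

\begin{thebibliography}{99}
\bibitem{zwgu} A. Zhang, T. Wei, M. J. Guerrero, and C. A. Uribe, ``Sparse network inference under imperfect detection and its application to ecological networks,'' arXiv:2604.18820, 2026.
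\bibitem{royle} J. A. Royle, ``N-mixture models for estimating population size from spatially replicated counts,'' \emph{Biometrics}, vol.~60, no.~1, pp.~108--115, 2004.
\bibitem{fu} X. Fu, E. Seo, J. Clarke, and R. A. Hutchinson, ``Link prediction under imperfect detection: Collaborative filtering for ecological networks,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~33, no.~8, pp.~3117--3128, 2021.
\bibitem{libarron} J. Li and A. Barron, ``Mixture density estimation,'' in \emph{Advances in Neural Information Processing Systems}, vol.~12, 1999.
\bibitem{soni} A. Soni, S. Jain, J. Haupt, and S. Gonella, ``Noisy matrix completion under sparse factor models,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3636--3661, 2016.
\bibitem{tzhang} T. Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation,'' \emph{Ann. Statist.}, vol.~34, no.~5, pp.~2180--2210, 2006.
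\bibitem{wongshen} W. H. Wong and X. Shen, ``Probability inequalities for likelihood ratios and convergence rates of sieve MLEs,'' \emph{Ann. Statist.}, vol.~23, no.~2, pp.~339--362, 1995.
\bibitem{blumkalai} A. Blum and A. Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol.~35, no.~3, pp.~193--205, 1999.
\bibitem{lyj} J. Lee, S.-Y. Yun, and K.-S. Jun, ``A unified confidence sequence for generalized linear models, with applications to bandits,'' in \emph{Advances in Neural Information Processing Systems}, 2024, arXiv:2407.13977.
\bibitem{compton} S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, ``Ratio covers of convex sets and optimal mixture density estimation,'' arXiv:2602.16142, 2026.
\bibitem{hong} M. Hong, Z.-Q. Luo, and M. Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp.~337--364, 2016.
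\bibitem{wang} Y. Wang, W. Yin, and J. Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol.~78, no.~1, pp.~29--63, 2019.
\bibitem{xu} Z. Xu, X. Chang, F. Xu, and H. Zhang, ``$L_{1/2}$ regularization: A thresholding representation theory and a fast solver,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~23, no.~7, pp.~1013--1027, 2012.
\bibitem{nealhinton} R. M. Neal and G. E. Hinton, ``A view of the EM algorithm that justifies incremental, sparse, and other variants,'' in \emph{Learning in Graphical Models}, Kluwer, 1998, pp.~355--368.
\bibitem{bhs} M. Bena\"im, J. Hofbauer, and S. Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. Control Optim.}, vol.~44, no.~1, pp.~328--348, 2005.
\bibitem{bolte} J. Bolte, T. Le, \'E. Moulines, and E. Pauwels, ``Inexact subgradient methods for semialgebraic functions,'' arXiv:2404.19517, 2024.
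\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\end{thebibliography}
\end{document}
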